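\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\tht}{\vartheta}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pn}{\mathcal{P}_n}
\def\bib{\par\noindent\hangindent=0.5cm\hangafter=1}

\begin{document}

\title{\bf Least favourable errors in heteroscedastic semiparametric transformation models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model $\Lambda_\tht(Y)=m(X)+\sigma(X)\eps$, in which $\Lambda_\tht$ is, for instance, a Box--Cox or Yeo--Johnson transformation, and $m$, $\sigma$ and the law of $\eps$ are unknown. We ask how hard the error law can make it to estimate $\tht$. Over all log-concave errors, we show that the minimax asymptotic variance is exactly $1/V$, where $V$ is the variance of the interaction of $X$ and $\eps$ in $\partial_\tht\log\Lambda_\tht'(Y)$. For the logarithm in the Box--Cox family, $V=\Var(\sigma(X))$. The uniform distribution is least favourable, and the normal is not. The bound is attained by an estimator based on logarithms of spacings, which needs no density estimate and retains at least $96\%$ of the efficiency of profile likelihood at normal errors. For discrete covariates we obtain a finite sample risk bound with the same leading constant. The main tool is a covariance inequality for the log-spacings of a log-concave sample. Without log-concavity the bound fails by an arbitrarily large factor.
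\end{abstract}

\noindent{\bf Key words:} Box--Cox transformation, location-scale model, log-concavity, minimax variance, Poincar\'e inequality, spacings

\medskip
\noindent{\bf AMS 2020 classification:} 62G08, 62G20, 62G30, 62C20, 60E15

\section{Introduction}

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a sample from the model
\begin{equation}\label{model}
\Lambda_{\tht_0}(Y)=m(X)+\sigma(X)\eps,\qquad \eps\perp X,\quad E[\eps]=0,\quad \Var(\eps)=1,
\end{equation}
where $\perp$ denotes independence. The functions $m$ and $\sigma$ and the error density $f$ are unknown. The transformations are defined on an open interval $\mathcal Y$ and satisfy
\begin{equation}\label{family}
\Lambda_\tht'(y)=\exp\{(\tht-1)b(y)\},\qquad\tht\in\R,
\end{equation}
for a known increasing function $b$ with locally Lipschitz derivative. The family of Box and Cox (1964) has $b(y)=\log y$, and that of Yeo and Johnson (2000) has $b(y)=\mathrm{sign}(y)\log(1+|y|)$.

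For constant $\sigma$, root-$n$ estimators of $\tht_0$ were given by Linton, Sperlich and Van Keilegom (2008) and by Colling and Van Keilegom (2020). Neumeyer, Noh and Van Keilegom (2014) treated the heteroscedastic model (\ref{model}) by profile likelihood. Kloodt (2020a, 2020b) studied identification and estimation in its version with a nonparametric transformation. These results concern a fixed, smooth error density, on which the asymptotic variances depend in an involved way.

They leave open whether some error laws nearly conceal the transformation. The question is particularly relevant under heteroscedasticity. If $\sigma$ is constant, a wrong transformation typically shows up as a non-constant variance. If $\sigma$ is free, it can show up only in the shape of the conditional distributions, and that shape is itself unknown. Following the minimax approach of Huber (1964), we therefore ask what precision can be guaranteed over a large class of error laws, and by which estimator.

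We answer this for the class of all log-concave densities. Regard $b(Y)$ as a function of the independent variables $X$ and $\eps$, and let
\begin{equation}\label{V}
V=E\Big[\big(b(Y)-E[b(Y)|X]-E[b(Y)|\eps]+E[b(Y)]\big)^2\Big]
\end{equation}
be its interaction variance. We construct an estimator whose asymptotic variance is at most $1/V$, uniformly over the class. We also show that no estimator improves on this near uniform errors. The quantity $V$ involves no derivative of $f$. For the Box--Cox family at $\tht_0=0$ it equals $\Var(\sigma(X))$ and does not involve $f$ at all.

The estimator solves one monotone equation on the whole real line. The error density may have kinks, and jumps at the ends of its support. For a scalar covariate, H\"older continuity of $m$ and $\sigma$ of order above $1/4$ is enough. By comparison, Neumeyer {\it et al.}\ (2014) assume two continuous derivatives of $f$, at least five of $m$ and $\sigma$, and uniqueness of the zero of the population score. They do not need log-concavity or (\ref{family}).

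The construction draws on several known ideas. Parzen (1979) observed that a power transformation acts linearly on the logarithm of the quantile density. Sums of logarithms of higher order spacings are familiar from entropy estimation, see Vasicek (1976). The role of log-concavity is suggested by the integration by parts formula
\begin{equation}\label{bochner}
\int\frac{((fw)')^2}{f}=\int\big\{(w')^2+w^2(-\log f)''\big\}f ,
\end{equation}
which underlies a standard proof of the inequality of Brascamp and Lieb (1976). We use a discrete version of it to bound the covariance matrix of the log-spacings. The closest inequalities that we know of concern one variable at a time. Boucheron and Thomas (2012) bound the variance of an order statistic. Bobkov and Madiman (2011, Proposition 4.3) bound $\Var(\log D)$ when $D$ has density $x^{r-1}g(x)$ with $g$ log-concave. A spacing of order $r$ need not have this form, as exponential samples show. To our knowledge the covariance inequality and the minimax theorem are new.

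Section 2 defines the estimator and gives its finite sample and asymptotic properties. Section 3 contains the minimax theorem, a counterexample without log-concavity, and the comparison with profile likelihood. The paper is theoretical and reports no simulations. Appendix A lists the assumptions, and Appendices B and C contain the proofs.

\section{Estimation of the transformation parameter}

Let $F$ be the distribution function of $\eps$, and put $h=f\circ F^{-1}$ and $\ell=\log h$. Write $Q(\cdot|x)$ for the quantile function of $Y$ given $X=x$, and $\|\cdot\|$ for the norm of $L^2(0,1)$. With
$$b^\circ(x,u)=b(Q(u|x))-\int_0^1b(Q(v|x))\,dv,\qquad \phi(x,u)=b^\circ(x,u)-E[b^\circ(X,u)],$$
we have $V=E\|\phi(X,\cdot)\|^2$. This formula also defines $V$ when $b(Y)$ is only conditionally integrable.

\subsection{Definition of the estimator}\label{def}

By (\ref{model}) and (\ref{family}),
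\begin{equation}\label{linear}
\log\frac{\partial}{\partial u}\Lambda_\tht(Q(u|x))=\log\sigma(x)-\ell(u)+(\tht-\tht_0)\,b(Q(u|x)).
\end{equation}
The conditional laws of $\Lambda_\tht(Y)$ differ only in location and scale exactly when the left side is a function of $x$ plus a function of $u$. Its interaction is $(\tht-\tht_0)\phi$. Hence $\tht_0$ is the only such parameter if $V>0$, and every parameter qualifies if $V=0$. We estimate the left side by log-spacings and choose $\tht$ so that it is orthogonal to an estimate of $\phi$.

Fix integers $r\ge2$ and $K\ge2$, put $N=(K+2)r-1$, and partition the covariate space into cells $C_1,\dots,C_J$. Within each cell, divide the observations into blocks of size $N$ in the order of their indices, and discard the remainder. Discard also the cells with fewer than two blocks. In every other cell $j$, the first block is the pilot block and has number $l=0$. The others are the main blocks $l=1,\dots,M_j$. Put $M_j=0$ for discarded cells, assume that $M=\sum_jM_j$ is positive, and let
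$$\pi_j=M_j/M,\qquad n_0=MK(r-1).$$
For $i=0,\dots,K$, let $Y_{jl,i}$ be the response of rank $(i+1)r$ in block $l$ of cell $j$.

From the pilot blocks form the array $\{b(Y_{j0,i-1})+b(Y_{j0,i})\}/2$, $i=1,\dots,K$. Subtract its row means and then its $\pi$-weighted column means. The result $(c_{ji})$ satisfies
\begin{equation}\label{margins}
\sum_ic_{ji}=0\ \mbox{ for each }j,\qquad\sum_j\pi_jc_{ji}=0\ \mbox{ for each }i.
\end{equation}
With sums running over the main blocks and $i=1,\dots,K$, define
\begin{align*}
T(\tht)&=\frac1{MK}\sum_{j,l,i}c_{ji}\log\big\{\Lambda_\tht(Y_{jl,i})-\Lambda_\tht(Y_{jl,i-1})\big\},\\
A&=\frac1{MK}\sum_{j,l,i}\min\big\{c_{ji}b(Y_{jl,i-1}),\,c_{ji}b(Y_{jl,i})\big\}.
\end{align*}
By (\ref{family}), the $\tht$-derivative of each logarithm is a weighted mean of $b$ over $[Y_{jl,i-1},Y_{jl,i}]$. Thus $T'(\tht)\ge A$ for all real $\tht$. If $A>0$, then $T$ has exactly one zero, which we call $\hat\tht$. Otherwise we set $\hat\tht=1$. Finally, let
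$$\omega_i=1+\frac2i+\frac2{K+1-i},\qquad\hat V=\sum_j\frac{\pi_j}K\sum_i\omega_ic_{ji}^2 .$$

\subsection{Finite sample bounds}

\begin{theorem}\label{spacings}
Let $\eps_{(1)}<\dots<\eps_{(N)}$ be the order statistics of a sample of size $N=(K+2)r-1$ from a log-concave density, and let $D_i=\eps_{((i+1)r)}-\eps_{(ir)}$. Then, for all $c\in\R^K$,
$$\Var\Big(\sum_{i=1}^Kc_i\log D_i\Big)\le\frac1{r-1}\sum_{i=1}^K\omega_ic_i^2 .$$
If the density is uniform and $\sum_ic_i=0$, the left side is at least $r^{-1}\sum_ic_i^2$.
\end{theorem}

The weights satisfy $\omega_i\le5$ and are close to one away from the two ends. So, although the log-spacings are dependent, their linear combinations vary essentially no more than those of independent log-gamma variables.

Let $\G$ be the $\sigma$-field generated by the cell labels of all observations and by the pilot blocks.

\begin{theorem}\label{finite}
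Assume (\ref{model}) with log-concave $f$, and let $m$ and $\sigma>0$ be constant on each cell. Then
$$E\big[\max(A,0)^2(\hat\tht-\tht_0)^2\,\big|\,\G\big]\le E\big[T(\tht_0)^2\,\big|\,\G\big]\le\hat V/n_0 .$$
In particular, the set $\{\tht:n_0T(\tht)^2\le\hat V/\alpha\}$ contains $\tht_0$ with probability at least $1-\alpha$.
\end{theorem}

No identification condition is needed here. In the setting of the next theorem, $A/V$, $\hat V/V$ and $n_0/n$ all tend to one, so the bound has leading term $1/(nV)$.

\subsection{Asymptotic distribution}

For $\varphi\in L^2(0,1)$ and $U$ uniform on $(0,1)$, define
\begin{equation}\label{sf}
s_f(\varphi)=\Var\Big(\varphi(U)+\int_{1/2}^U\varphi(v)\ell'(v)\,dv\Big),\qquad W=E\big[s_f(\phi(X,\cdot))\big].
\end{equation}
Let $\Pn$ be the class of laws of $(X,Y)$ that satisfy (A1)--(A4) in Appendix A. It allows continuous covariates, and it imposes no smoothness on $f$ beyond log-concavity. The quantities $\tht_0$, $V$ and $W$ are functions of the law.

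\begin{theorem}\label{clt}
For every law in $\Pn$ we have $W\le V$, with equality for uniform errors. Assume (A5), and let $P_n\in\Pn$ be any sequence along which $W/V\to\tau^2$. Then $A/V\to1$ and $\hat V/V\to1$ in probability, and
$$\sqrt{nV}\,(\hat\tht-\tht_0)\stackrel d\to N(0,\tau^2).$$
\end{theorem}

Every sequence has a subsequence along which $W/V$ converges in $[0,1]$. Therefore, with $z_\alpha=\Phi^{-1}(1-\alpha/2)$ and $\Phi$ the standard normal distribution function,
$$\liminf_{n\to\infty}\ \inf_{P\in\Pn}P\Big(|\hat\tht-\tht_0|\le z_\alpha(n\hat V)^{-1/2}\Big)\ge1-\alpha .$$
This interval requires neither resampling nor an estimate of $f'/f$. The three theorems are proved in Appendix B.

\section{Optimality}

\subsection{The minimax theorem}

The only additional assumption below is that the class contains a law with uniform errors, with some room to spare.

\begin{theorem}\label{minimax}
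Assume (A5). Suppose that some law $P^*$ has uniform errors, has its response confined to a compact subset of $\mathcal Y$, and satisfies (A1)--(A4) for all large $n$ with $C_0/2$ in place of $C_0$. Then, for every $t>0$,
$$\lim_{n\to\infty}\ \inf_{\tilde\tht}\ \sup_{P\in\Pn}P\Big(\sqrt{nV}\,|\tilde\tht-\tht_0|>t\Big)=2\{1-\Phi(t)\},$$
where the infimum is over all estimators. The limit is attained by $\hat\tht$.
\end{theorem}

The lower bound uses only laws that have the covariate distribution of $P^*$ and are arbitrarily close to $P^*$ in total variation. In this sense uniform errors are least favourable. This contrasts with the location problem, where the jumps of the uniform density allow estimation at rate $n$. Here the two functions $m$ and $\sigma$ absorb the two end points of the conditional support.

\subsection{Errors that are not log-concave}

The Beta$(\kappa,\kappa)$ density is log-concave exactly when $\kappa\ge1$. In this family the guarantee is lost as soon as log-concavity is.

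\begin{proposition}\label{beta}
Consider the Box--Cox family with $\tht_0=0$, bounded $m$, $\sigma$ and $1/\sigma$, and $V=\Var(\sigma(X))>0$. Let $\eps$ be a standardized Beta$(\kappa,\kappa)$ variable, $\kappa>0$. There is a path $(P_s)$ through this law, satisfying (\ref{model}) with parameter $s$, such that every estimator sequence obeys
$$\liminf_{n\to\infty}\sup_{|s|\le s_0}P_s\big(\sqrt{nV}\,|\tilde\tht-s|>t\big)\ge2\{1-\Phi(\kappa t)\}\qquad\mbox{for all }s_0,t>0 .$$
\end{proposition}

The attainable variance is thus at least $1/(\kappa^2V)$. This exceeds $1/V$ for every $\kappa<1$ and is unbounded as $\kappa\to0$.

\subsection{Normal errors}

A minimax procedure could be poor at the distributions of most interest. As a benchmark we take $1/\mathcal I$, where $\mathcal I=E[g_{\tht_0}(X,Y)^2]$ and $g_\tht$ is the profile score in Section 2.1 of Neumeyer {\it et al.}\ (2014). This is the variance stated in their Theorem 2.1, once the information identity $\Gamma=-\mathcal I$ is inserted. For this comparison only, we assume that the derivatives defining $g_\tht$ exist and commute with expectations.

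Let $H_k$ be the Hermite polynomials with leading coefficient one, orthogonal under the standard normal law. For normal errors write
$$\phi(x,\Phi(e))=\sum_{k\ge1}a_k(x)\frac{H_k(e)}{\sqrt{k!}},\qquad v_k=E[a_k(X)^2].$$

\begin{proposition}\label{normal}
Assume (A1)--(A3) with normal errors. Then
$$V=\sum_{k\ge1}v_k,\qquad W=\sum_{k\ge1}\frac{k+1}{k+2}v_k,\qquad\mathcal I=\sum_{k\ge1}\frac{k+2}{k+1}v_k .$$
Consequently the asymptotic variance $W/V^2$ of $\hat\tht$ is less than $1/V$, and
$$\frac1{\mathcal I}\le\frac W{V^2}\le\frac{25}{24}\cdot\frac1{\mathcal I}.$$
For the Box--Cox family at $\tht_0=0$ we have $W/V^2=1/\mathcal I=2/\{3\Var(\sigma(X))\}$.
\end{proposition}

The relative efficiency is therefore at least $0.96$, whatever the family (\ref{family}), the design and the functions $m$ and $\sigma$.

As an illustration of the last formula, take $X$ uniform on $[0,1]$ and $\sigma(x)=1+a(x-1)$. The variance is then approximately $8/(a^2n)$, which is $0.08$ for $a=0.5$ and $n=400$. In the corresponding Yeo--Johnson design, Neumeyer {\it et al.}\ (2014, Table 1) report a mean squared error of $0.062$. This suggests that the size of the errors in that table reflects the small information in the design.

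\appendix

\section{Regularity conditions}

Fix $C_0>1$, $\eta>0$ and, for each $n$, a partition of the covariate space into $J\le n^{1-\eta}$ measurable cells.

\begin{itemize}
\item[(A1)] Model (\ref{model}) holds, $f$ is log-concave, and $1/C_0\le\sigma\le C_0$.
\item[(A2)] The function $B=b\circ\Lambda_{\tht_0}^{-1}$ is Lipschitz with constant $C_0$ on an interval that contains $m(x)+\sigma(x)F^{-1}(u)$ for all $x$ and all $u\in(0,1)$.
\item[(A3)] $V\ge1/C_0$.
\item[(A4)] On each cell, the oscillations of $m$ and $\sigma$ are at most $C_0n^{-1/4-\eta}$.
\item[(A5)] $r\to\infty$, $K/r\to\infty$ and $N=n^{o(1)}$.
\end{itemize}

Condition (A2) holds automatically for the Yeo--Johnson family with $\tht_0\in[0,2]$ and for the Box--Cox family with $\tht_0=0$. For other Box--Cox parameters it says that $Y^{\tht_0}\ge1/C_0$. In (A5) one may take $r\sim\log n$ and $K\sim\log^2n$.

Condition (A4) is trivial when $X$ takes finitely many values and these are the cells. On $[0,1]^d$ with $d\le3$ it holds for cubic cells, small $\eta$ and large $n$, if $m$ and $\sigma$ lie in a H\"older ball of order $\gamma\in(d/4,1]$. No density of $X$ is required.

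In higher dimensions the cells can be chosen from $o(n)$ held-out observations. Suppose that the two conditional quartiles of $Y$ stay in a compact subset of $\mathcal Y$ and are estimated uniformly at rate $n^{-1/4-2\eta}$, for some small $\eta$. Take as cells the preimages, under this pair of estimators, of squares of side $n^{-1/4-2\eta}$. There are $O(n^{1/2+4\eta})$ such cells. Since $m$ and $\sigma$ are Lipschitz functions of the quartiles, a fixed law then satisfies (A4) with probability tending to one.

\section{Proof of main results}

For log-concave $f$, the function $h$ is positive and concave on $(0,1)$ (Bobkov, 1996, Proposition A.1). Hence $h(u)/u$ is non-increasing, $h(u)/(1-u)$ is non-decreasing, and $\ell$ is concave. We write $\ell'$ for its right derivative. If $f$ has variance one, then $1/12\le h(1/2)^2\le1/2$ (Bobkov, 1999, Proposition 4.1). With $u_*=\min(u,1-u)$ it follows that
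\begin{equation}\label{lc}
u_*/\sqrt3\le h(u)\le\sqrt2,\qquad|\ell'(u)|\le1/u_* .
\end{equation}
Since $(F^{-1})'=1/h$, the standardized log-concave laws have uniformly exponential tails. Below, $C$ denotes constants that depend at most on $C_0$, and $\|Z\|_q=(E|Z|^q)^{1/q}$ for random variables $Z$.

\subsection{Proof of Theorem \ref{spacings}}

Let $G_0,\dots,G_{K+1}$ be independent Gamma$(r,1)$ variables with sum $G$. Put $p_k=G_k/G$ and $U_k=p_0+\dots+p_k$. We may take $\eps_{((i+1)r)}=F^{-1}(U_i)$ for $0\le i\le K$. By the mean value theorem,
\begin{equation}\label{mvt}
D_i=p_i/h(\tilde U_i)\quad\mbox{for some }\tilde U_i\in[U_{i-1},U_i].
\end{equation}
The statistic $S=\sum_ic_i\log D_i$ is a $C^1$ function of the $G_k$ and has all moments. The Poincar\'e inequality for products of gamma laws (Bakry, Gentil and Ledoux, 2014, Chapter 4) states that
\begin{equation}\label{poincare}
\Var(S)\le E[\mathcal D(S)],\qquad\mathcal D(S)=\sum_kG_k\Big(\frac{\partial S}{\partial G_k}\Big)^2 .
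\end{equation}
We bound $\mathcal D(S)$ pointwise by a quantity that does not depend on $f$.

Let a dot denote the derivative in a direction $(\gamma_0,\dots,\gamma_{K+1})$. Then $\dot p_k=(\gamma_k-p_k\sum_j\gamma_j)/G$, so that
\begin{equation}\label{fisher}
\sum_k\frac{\dot p_k^2}{p_k}=\frac1{G^2}\Big\{\sum_k\frac{\gamma_k^2}{p_k}-\Big(\sum_k\gamma_k\Big)^2\Big\}\le\frac1G\sum_k\frac{\gamma_k^2}{G_k}.
\end{equation}
For $0\le k\le K$ put $h_k=h(U_k)$ and $w_k=\dot U_k/h_k$. Set $h_k=w_k=0$ for $k=-1$ and $k=K+1$. Then $\dot D_i=w_i-w_{i-1}$ and $\dot p_k=h_kw_k-h_{k-1}w_{k-1}$. Expanding both sides shows that
$$\dot p_k^2=h_{k-1}h_k(w_k-w_{k-1})^2+(h_k-h_{k-1})(h_kw_k^2-h_{k-1}w_{k-1}^2).$$
Divide by $p_k$ and sum by parts. With the slopes $t_k=(h_k-h_{k-1})/p_k$ we obtain the discrete form of (\ref{bochner}):
\begin{equation}\label{discrete}
\sum_{k=0}^{K+1}\frac{\dot p_k^2}{p_k}=\sum_{i=1}^K\frac{h_{i-1}h_i}{p_i}\dot D_i^2+\sum_{k=0}^K(t_k-t_{k+1})h_kw_k^2 .
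\end{equation}
The function $h$ remains concave when it is given the value zero at $0$ and $1$. Hence the last sum is non-negative.

Apply the Cauchy--Schwarz inequality to $\dot S=\sum_ic_i\dot D_i/D_i$ and use (\ref{mvt}), (\ref{fisher}) and (\ref{discrete}). This gives
$$\dot S^2\le\Big(\sum_i\frac{c_i^2}{G_i}\,\frac{h(\tilde U_i)^2}{h_{i-1}h_i}\Big)\sum_k\frac{\gamma_k^2}{G_k}.$$
For $\gamma_k=G_k\,\partial S/\partial G_k$, both $\dot S$ and the last sum equal $\mathcal D(S)$. So $\mathcal D(S)$ is at most the term in parentheses.

Let $G_i^-=\sum_{k<i}G_k$ and $G_i^+=\sum_{k>i}G_k$. The monotonicity of $h(u)/u$ and $h(u)/(1-u)$ yields
$$\frac{h(\tilde U_i)}{h_{i-1}}\le\frac{U_i}{U_{i-1}}=1+\frac{G_i}{G_i^-},\qquad\frac{h(\tilde U_i)}{h_i}\le\frac{1-U_{i-1}}{1-U_i}=1+\frac{G_i}{G_i^+}.$$
Therefore
\begin{equation}\label{gradient}
\mathcal D(S)\le\sum_ic_i^2\Theta_i,\qquad\Theta_i=\frac1{G_i}+\frac1{G_i^-}+\frac1{G_i^+}+\frac{G_i}{G_i^-G_i^+}.
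\end{equation}
With $i'=K+1-i$, the variables $G_i$, $G_i^-$ and $G_i^+$ are independent gamma variables with shapes $r$, $ir$ and $i'r$. Thus
$$E[\Theta_i]=\frac1{r-1}+\frac1{ir-1}+\frac1{i'r-1}+\frac r{(ir-1)(i'r-1)}\le\frac1{r-1}\Big(1+\frac1i+\frac1{i'}+\frac2{ii'}\Big).$$
Since $2\le i+i'$, this is at most $\omega_i/(r-1)$, which proves the inequality.

For a uniform density and $\sum_ic_i=0$ we have $S=\sum_ic_i\log G_i$. The second assertion follows because $\Var(\log G_i)=\sum_{k\ge r}k^{-2}>1/r$. \hfill$\Box$

\subsection{Proof of Theorem \ref{finite}}

Let $D_{jli}$ be the spacings of the errors in block $(j,l)$, and put $\xi_{jli}=\log D_{jli}-E[\log D_i]$. At $\tht_0$ the logarithm in the definition of $T$ equals the value of $\log\sigma$ on $C_j$, plus $E[\log D_i]$, plus $\xi_{jli}$. By (\ref{margins}) the first two terms cancel in the sum, so $T(\tht_0)$ equals
\begin{equation}\label{T0}
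T_0=\frac1{MK}\sum_{j,l,i}c_{ji}\xi_{jli}.
\end{equation}
Given $\G$, the $c_{ji}$ are constants and the main blocks are independent. Theorem \ref{spacings} gives $E[T_0^2|\G]\le\hat V/n_0$. If $A>0$, then $A|\hat\tht-\tht_0|\le|T(\tht_0)|$ because $T'\ge A$. The coverage statement is Markov's inequality. \hfill$\Box$

\subsection{Proof of Theorem \ref{clt}}

Lemma \ref{varlim} gives $W\le V$. For uniform errors $\ell'=0$, so $W=V$.

Let $\K$ be the set of locally Lipschitz functions $\varphi$ on $(0,1)$ with $\int\varphi=0$ and $|\varphi'(u)|\le4C_0^2/u_*$. Its members are bounded by $C(1+|\log u_*|)$, so $\K$ is compact in $L^2(0,1)$ by the Arzel\`a--Ascoli theorem. By (A1), (A2) and (\ref{lc}), it contains every $\phi(x,\cdot)$. In particular $V$ is bounded. Passing to subsequences, we may assume that $V$ and $W$ converge.

Each cell has fewer than $2N$ observations outside its main blocks, and $NJ/n\to0$. Hence $MN/n\to1$ and $n_0/n\to1$. With $\pi_j^0=P(X\in C_j)$ we also have
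\begin{equation}\label{weights}
\sum_j|\pi_j-\pi_j^0|=O(NJ/n)+O_P(\sqrt{J/n})=o_P(1).
\end{equation}
Let $m_j$ and $\sigma_j$ be the conditional means of $m(X)$ and $\sigma(X)$ given $X\in C_j$, and put $\delta=C_0^2n^{-1/4-\eta}$. For an observation from cell $j$,
\begin{equation}\label{pert}
\{\Lambda_{\tht_0}(Y)-m_j\}/\sigma_j=\eps+\mu+\nu\eps .
\end{equation}
Given the labels, $(\mu,\nu)$ is centered and independent of $\eps$, and $|\mu|,|\nu|\le\delta$. Define
$$\beta_j=B(m_j+\sigma_jF^{-1}),\qquad\beta_j^\circ=\beta_j-\int\beta_j,\qquad\varphi_j=\beta_j^\circ-\sum_k\pi_k^0\beta_k^\circ .$$
Then $\varphi_j\in\K$, and
\begin{equation}\label{close}
\|\varphi_j-\phi(x,\cdot)\|\le C\delta\qquad\mbox{for }x\in C_j .
\end{equation}
We identify a vector in $\R^K$ with the step function whose value on $((i-1)/K,i/K]$ is its $i$th entry.

\medskip\noindent{\bf Step 1: the weights.} Consider any block $(j,l)$. Let $\Xi_{jl}$ be the supremum of $\|\tilde b-\beta_j\|^2$ over all vectors $\tilde b$ with $\tilde b_i\in[b(Y_{jl,i-1}),b(Y_{jl,i})]$. We claim that, given the labels and uniformly in the block,
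\begin{equation}\label{Xi}
E[\Xi_{jl}]\le C\big(\delta^2\log^2N+K^{-1}\log^2N+N^{-1/4}\big)=o(1).
\end{equation}
By (A2) it suffices to bound distances on the error scale. The perturbation in (\ref{pert}) moves each order statistic by at most $\delta(1+\max_k|\eps_k|)$, which gives the first term.

Next let $F_N^{-1}$ be the empirical quantile function of the errors in the block. For $u\in((i-1)/K,i/K]$, both $F_N^{-1}(u)$ and $[\eps_{(ir)},\eps_{((i+1)r)}]$ lie in the window $[\eps_{((i-1)r+1)},\eps_{((i+2)r-1)}]$. No point lies in more than three windows, so their squared lengths sum to at most $3(\eps_{(N)}-\eps_{(1)})^2$. This gives the second term.

Finally,
$$E\int|F_N^{-1}-F^{-1}|=E\int|F_N-F|\le N^{-1/2}\int\sqrt{F(1-F)}\le CN^{-1/2},$$
while $E\int|F_N^{-1}-F^{-1}|^3\le C$. The Cauchy--Schwarz inequality gives the third term. The total tends to zero because $N\le K^2$ for large $n$.

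The centering that defines $c_j=(c_{ji})_i$ is an orthogonal projection in $L^2(\pi\otimes du)$. Hence (\ref{Xi}) for the pilot blocks, together with (\ref{weights}), implies
\begin{equation}\label{cons}
\sum_j\pi_j\|c_j-\varphi_j\|^2=o_P(1).
\end{equation}
By (\ref{weights}) and (\ref{close}), $\sum_j\pi_j\|\varphi_j\|^2=V+o_P(1)$. The step function $\omega$ is bounded by $5$ and tends to one pointwise, and $\K$ has a square integrable envelope. Therefore $\hat V=V+o_P(1)$.

\medskip\noindent{\bf Step 2: the slope.} Both $A$ and $T'(\tht)$ have the form $M^{-1}\sum_{j,l}\langle c_j,\tilde b_{jl}\rangle$, with vectors $\tilde b_{jl}$ as in Step 1. By (\ref{Xi}) and the Cauchy--Schwarz inequality, every such expression equals $\sum_j\pi_j\langle c_j,\beta_j\rangle+o_P(1)$, uniformly in the choice of the vectors. By (\ref{margins}) we may replace $\beta_j$ by $\varphi_j$. Now (\ref{cons}) gives
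\begin{equation}\label{slope}
|A-V|+\sup_{\tht\in\R}|T'(\tht)-V|=o_P(1).
\end{equation}

\medskip\noindent{\bf Step 3: variation within cells.} Define $T_0$ by (\ref{T0}). By (\ref{margins}) and (\ref{pert}),
$$T(\tht_0)-T_0=\frac1{MK}\sum_{j,l,i}c_{ji}\rho_{jli},$$
with $\rho_{jli}$ as in Lemma \ref{perturb}. Given $\G$, the mean of this difference is at most $\hat V^{1/2}\max|E\rho_{jli}|$ in absolute value. Its variance is at most $\hat VM^{-1}\max E[\rho_{jli}^2]$, because the blocks are independent. Since $M=n^{1-o(1)}$, the lemma yields $T(\tht_0)=T_0+o_P(n^{-1/2})$.

\medskip\noindent{\bf Step 4: the limit.} Let $\varphi_{ji}$ be the average of $\varphi_j$ over $((i-1)/K,i/K]$, and let $T_1$ be $T_0$ with $\varphi_{ji}$ in place of $c_{ji}$. By Theorem \ref{spacings} and (\ref{cons}),
$$E[(T_0-T_1)^2|\G]\le\frac5{n_0}\sum_j\pi_j\|c_j-\varphi_j\|^2=o_P(1/n).$$
Moreover,
$$\sqrt{MN}\,T_1=\frac1{\sqrt M}\sum_{j,l}\frac{\sqrt N}K\sum_i\varphi_{ji}\xi_{jli}.$$
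Given the labels, the $M$ summands are independent and centered. By Lemma \ref{varlim} their fourth moments are bounded, and their average variance is $\sum_j\pi_js_f(\varphi_j)+o(1)$. This equals $W+o_P(1)$ by (\ref{weights}) and (\ref{close}). Lyapunov's theorem, or Chebyshev's inequality if $W\to0$, gives $\sqrt n\,T(\tht_0)\stackrel d\to N(0,\lim W)$. By (\ref{slope}) and (A3), $\hat\tht-\tht_0=-T(\tht_0)/\{V+o_P(1)\}$ with probability tending to one. The assertion follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{minimax} and Proposition \ref{beta}}

Theorem \ref{clt} and a subsequence argument show that the upper limit of the maximal risk of $\hat\tht$ is at most $2\{1-\Phi(t)\}$.

For the lower bounds we use the paths of Lemma \ref{path}. They are differentiable in quadratic mean at $s=0$, with information $E[g^2]$. When this is positive, the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) gives, for every estimator sequence and all $s_0,t'>0$,
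\begin{equation}\label{lam}
\liminf_n\sup_{|s|\le s_0}P_s\big(\sqrt n\,|\tilde\tht-\tht_0-s|>t'\big)\ge2\big\{1-\Phi\big(t'\sqrt{E[g^2]}\big)\big\}.
\end{equation}

For Theorem \ref{minimax}, apply the lemma with $a=\sqrt3$, with $\kappa>1$, and with the parameter, covariate law and functions $m,\sigma$ of $P^*$. Call the resulting laws $P_{\kappa,s}$. They have the same conditional supports as $P^*$, and their errors are log-concave for $|s|\le s_0(\kappa)$.

Let $(\kappa,s)\to(1,0)$. The error density then tends to the uniform density in $L^1$. After the error is standardized, the new location and scale are obtained from $(m,\sigma)$ by a map that tends to the identity in $C^1$. The Lipschitz constant in (A2) changes by a factor $1+O(s)$, and $V(P_{\kappa,s})\to V(P^*)$ by bounded convergence. Hence $P_{\kappa,s}\in\Pn$ for all large $n$, provided that $\kappa$ is close to one and $s$ is small.

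For $\kappa=1$ the score $g$ is the interaction of $b(Y)$. So $E[g^2]\to V(P^*)$ as $\kappa\downarrow1$. Take $t'=t/\inf_{|s|\le s_0}V(P_{\kappa,s})^{1/2}$ in (\ref{lam}), let $s_0\downarrow0$, and then let $\kappa\downarrow1$. This proves the theorem.

For Proposition \ref{beta}, take $a=(2\kappa+1)^{1/2}$, so that the error has variance one. Here $B(z)=z$. In the notation of the lemma, $\beta=\sigma(x)e$ and $\beta^\pm=\sigma(x)(e\pm a)/2$. Hence $g=\kappa\{\sigma(x)-E\sigma(X)\}e$ and $E[g^2]=\kappa^2V$. Now use (\ref{lam}) with $t'=t/\sqrt V$. \hfill$\Box$

\subsection{Proof of Proposition \ref{normal}}

The formula for $V$ is Parseval's identity. In the variable $e=\Phi^{-1}(u)$, the operator inside the variance in (\ref{sf}) is $\varphi\mapsto\varphi(e)-\int_0^ez\varphi(z)\,dz$. It is bounded on $L^2$, as shown in the proof of Lemma \ref{varlim}. Since $eH_k=H_{k+1}+kH_{k-1}$ and $H_k'=kH_{k-1}$, it maps $H_k$ to $-H_{k+2}/(k+2)$ plus a constant. This gives $W$.

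Let $\eps(\tht)=\{\Lambda_\tht(Y)-m_\tht(X)\}/\sigma_\tht(X)$ be the transformed response, standardized by its conditional mean and variance, and let $f_\tht$ be its density. Write $\partial_\tht\eps(\tht)|_{\tht_0}=y(X,\eps)$. The profile score is
$$g_{\tht_0}=\partial_\tht\big\{\log f_\tht(\eps(\tht))+\log\Lambda_\tht'(Y)-\log\sigma_\tht(X)\big\}\big|_{\tht_0}.$$
At $\tht_0$ we have $\partial_ey=b(Y)-\partial_\tht\log\sigma_\tht(X)$ and $\partial_\tht f_\tht=-(f\,E[y(X,\cdot)])'$. With $w(x,e)=y(x,e)-E[y(X,e)]$, it follows that $g_{\tht_0}=\partial_ew-ew$.

The standardization gives $E[y|X]=E[\eps y|X]=0$, and so $E[\partial_ey|X]=0$ by Gaussian integration by parts. Thus $\partial_ew=\phi(x,\Phi(e))$ and $E[w|X]=0$. Consequently
$$w=\sum_{k\ge1}\frac{a_kH_{k+1}}{(k+1)\sqrt{k!}},\qquad g_{\tht_0}=-\sum_{k\ge1}\frac{a_kH_{k+2}}{(k+1)\sqrt{k!}},$$
which gives $\mathcal I$.

Let $Z$ take the value $(k+1)/(k+2)$ with probability $v_k/V$. Then $W\mathcal I/V^2=E[Z]E[1/Z]\ge1$. Since $Z\in[2/3,1]$, we have $Z+2/(3Z)\le5/3$. Taking expectations and using the inequality of arithmetic and geometric means gives $E[Z]E[1/Z]\le25/24$, which is Kantorovich's inequality. For the Box--Cox family at zero the interaction is $\{\sigma(x)-E\sigma(X)\}e$, so only $v_1$ is non-zero. \hfill$\Box$

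\section{Auxiliary results}

In the first two lemmas, (A5) is assumed, $f$ is a standardized log-concave density, and $D_i$ is as in Theorem \ref{spacings}. All statements are uniform in $f$.

\begin{lemma}\label{varlim}
For $\varphi\in L^2(0,1)$ with $\int\varphi=0$, let $\varphi_i$ be its average over $((i-1)/K,i/K]$, and put
$$Z_n(\varphi)=\frac{\sqrt N}K\sum_{i=1}^K\varphi_i(\log D_i-E\log D_i).$$
Then $E[Z_n(\varphi)^4]\le C\|\varphi\|^4$, and $E[Z_n(\varphi)^2]-s_f(\varphi)\to0$ uniformly on compact sets of such $\varphi$. Moreover, $s_f(\varphi)\le\|\varphi\|^2$.
\end{lemma}

\noindent{\bf Proof.} For $r\ge3$ the variables in (\ref{gradient}) satisfy $\|\Theta_i\|_2\le C/r$. Hence $Z=Z_n(\varphi)$ has $\|\mathcal D(Z)\|_2\le C\|\varphi\|^2$. Applying (\ref{poincare}) to $Z^2$ and to $Z$ gives
$$E[Z^4]\le\|\mathcal D(Z)\|_2^2+4(E[Z^4])^{1/2}\|\mathcal D(Z)\|_2 ,$$
which proves the moment bound.

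By (\ref{lc}) and Hardy's inequality, the function $u\mapsto\int_{1/2}^u\varphi\ell'$ has norm at most $2\|\varphi\|$. So $s_f(\varphi)^{1/2}$ and $\|Z_n(\varphi)\|_2$ are seminorms bounded by $C\|\varphi\|$. It therefore suffices to prove the remaining claims for one fixed $C^1$ function $\varphi$ with integral zero and support in $[2a,1-2a]$, $a>0$.

Use the representation (\ref{mvt}). Put $g_k=G_k/r-1$, let $\bar g$ be the mean of $g_0,\dots,g_{K+1}$, and set $\varphi_0=\varphi_{K+1}=0$. The variables $\log(1+g_k)-g_k$ are i.i.d.\ with variance $O(r^{-2})$, and $\sum_i\varphi_i=0$. Hence
\begin{equation}\label{first}
\frac1K\sum_i\varphi_i\log p_i=\frac1K\sum_k\varphi_k(g_k-\bar g)+o_P(N^{-1/2}).
\end{equation}

With $u_i=(i+1)/(K+2)$ we have
$$\Delta_i:=U_i-u_i=\frac{\sum_{k\le i}(g_k-\bar g)}{(K+2)(1+\bar g)}.$$
By Kolmogorov's inequality, $\Delta=\max_i|\Delta_i|=O_P(N^{-1/2})$. With probability tending to one, all arguments of $\ell$ that occur below with $\varphi_i\ne0$ lie in $[a,1-a]$. There $\ell'$ is non-increasing and bounded by $1/a$ in absolute value. Replacing $\tilde U_i$ by $U_i$ in $K^{-1}\sum_i\varphi_i\ell(\tilde U_i)$ therefore costs $O(1/K)$, which is $o(N^{-1/2})$ by (A5). Furthermore,
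$$|\ell(U_i)-\ell(u_i)-\ell'(u_i)\Delta_i|\le\Delta\{\ell'(u_i-\Delta)-\ell'(u_i+\Delta)\}.$$
No point lies in more than $2\Delta(K+2)+1$ of the intervals $[u_i-\Delta,u_i+\Delta]$. So these remainders contribute $O(\Delta^2+\Delta/K)$, and
\begin{equation}\label{second}
\frac1K\sum_i\varphi_i\ell(\tilde U_i)=\frac1K\sum_i\varphi_i\{\ell(u_i)+\ell'(u_i)\Delta_i\}+o_P(N^{-1/2}).
\end{equation}

Subtract (\ref{second}) from (\ref{first}) and change the order of summation. For some constants $d_n$ this gives
$$Z_n(\varphi)=d_n+\frac{\sqrt N}K\sum_k(\psi_k-\bar\psi)g_k+o_P(1),\qquad\psi_k=\varphi_k+\frac1{K+2}\sum_{i<k}\varphi_i\ell'(u_i),$$
where $\bar\psi$ is the mean of the $\psi_k$. Both $Z_n(\varphi)$ and the linear term are centered and bounded in $L^4$. Hence $d_n\to0$, and their difference tends to zero in $L^2$.

The linear term has variance $N(rK^2)^{-1}\sum_k(\psi_k-\bar\psi)^2$. This is $s_f(\varphi)+o(1)$ by approximation with Riemann sums, uniformly in $f$ because $\varphi\ell'$ has uniformly bounded variation. Finally, $\omega_i\to1$ uniformly over the $i$ with $\varphi_i\neq0$. Theorem \ref{spacings} thus gives $\limsup E[Z_n(\varphi)^2]\le\|\varphi\|^2$, and so $s_f(\varphi)\le\|\varphi\|^2$. \hfill$\Box$

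\begin{lemma}\label{perturb}
Let $(\mu_k,\nu_k)$, $k\le N$, be i.i.d., centered, independent of $\eps_1,\dots,\eps_N$, and bounded in absolute value by $\delta=C_0^2n^{-1/4-\eta}$. Put $\zeta_k=\mu_k+\nu_k\eps_k$. Let $\tilde D_i$ be the spacings of the variables $\eps_k+\zeta_k$, and let $\rho_i=\log\tilde D_i-\log D_i$. Then, uniformly in $i$ and in the law of $(\mu_k,\nu_k)$,
$$E[\rho_i^2]\le\delta^2n^{o(1)},\qquad E[\rho_i]=o(n^{-1/2}).$$
\end{lemma}

\noindent{\bf Proof.} Put $R=\delta(1+\max_k|\eps_k|)$, so that $|\tilde D_i-D_i|\le2R$. For $\delta\le1/2$, the densities of $\eps_k$ and $\eps_k+\zeta_k$ are bounded by $3$. Hence each of $3D_i$ and $3\tilde D_i$ is bounded below by a Beta$(r,N+1-r)$ variable. For integers $q<r$, the moment of order $-q$ of such a variable is at most $N^q$. It follows that $H=2R/\min(D_i,\tilde D_i)$ satisfies $\|H\|_q\le\delta n^{o(1)}$ for every fixed $q$. The first claim follows from $|\rho_i|\le H$.

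By Taylor's formula, $|\rho_i-(\tilde D_i-D_i)/D_i|\le H^2$. Let $\mathcal E$ be the event that two of the errors are within $2R$ of each other. Distinguishing whether $R$ exceeds $\delta\log^2n$, we find
$$P(\mathcal E)\le P(R>\delta\log^2n)+CN^2\delta\log^2n\le\delta n^{o(1)}.$$
Let $k$ and $k'$ be the indices of the errors with ranks $ir$ and $(i+1)r$. Outside $\mathcal E$ the perturbation preserves the order, so $\tilde D_i-D_i=\zeta_{k'}-\zeta_k$. Conditioning on the errors shows that $E[(\zeta_{k'}-\zeta_k)/D_i]=0$. By H\"older's inequality,
$$|E\rho_i|\le E[H^2]+2\|H\|_qP(\mathcal E)^{1-1/q}\le\delta^{2-1/q}n^{o(1)}.$$
For large fixed $q$ this is $o(n^{-1/2})$. \hfill$\Box$

\begin{lemma}\label{path}
Under $P_0$, let $\Lambda_{\tht_0}(Y)=m(X)+\sigma(X)e$, where $e\perp X$ has density $f_0(e)\propto(a^2-e^2)^{\kappa-1}$ on $(-a,a)$, with $a,\kappa>0$. Assume that $\inf\sigma>0$ and that $Y$ is confined to a compact subset of $\mathcal Y$. Let $\beta(x,e)$ be $B(m(x)+\sigma(x)e)$ minus its Lebesgue average over $[-a,a]$. Let $\beta^-(x,e)$ and $\beta^+(x,e)$ be the averages of $\beta(x,\cdot)$ over $[-a,e]$ and $[e,a]$, and put
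$$g_0=\beta+(\kappa-1)(\beta^-+\beta^+),\qquad\gamma(e)=\int g_0(x,e)\,dP_X(x),\qquad g=g_0-\gamma .$$
Then there are laws $P_s$ that satisfy (\ref{model}) with parameter $\tht_0+s$, have the same covariate law and conditional supports as $P_0$, and obey
$$dP_s/dP_0=1+sg(X,e)+O(s^2)$$
uniformly as $s\to0$. If $\kappa>1$, their errors are log-concave for small $s$.
\end{lemma}

\noindent{\bf Proof.} The map $L_s=\Lambda_{\tht_0+s}\circ\Lambda_{\tht_0}^{-1}$ has derivative $\exp(sB)$. Define $m_s$ and $\sigma_s$ by $m_s\pm a\sigma_s=L_s(m\pm a\sigma)$. Let $P_s$ be the law under which
$$\Lambda_{\tht_0+s}(Y)=m_s(X)+\sigma_s(X)\tilde e,$$
where $\tilde e\perp X$ has density proportional to $f_0\exp(-s\gamma)$. Standardizing $\tilde e$ puts this in the form (\ref{model}).

We have $\tilde e=R_s(X,e)$, where $R_s=\{L_s(m+\sigma e)-m_s\}/\sigma_s$ maps $[-a,a]$ onto itself. Its derivative in $e$ is $\exp(s\beta)$ divided by the Lebesgue average of this function. Thus $R_s'=1+s\beta+O(s^2)$ uniformly. A change of variables gives
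$$\frac{dP_s}{dP_0}=R_s'\Big(\frac{a+R_s}{a+e}\cdot\frac{a-R_s}{a-e}\Big)^{\kappa-1}\times\frac{\exp\{-s\gamma(R_s)\}}{\int f_0\exp(-s\gamma)}.$$
The two quotients in parentheses are the averages of $R_s'$ over $[-a,e]$ and $[e,a]$. So the factor before the multiplication sign is $1+sg_0+O(s^2)$ uniformly. It has conditional mean one under $P_0$, whence $E[g_0|X]=0$ and $\int\gamma f_0=0$.

On the relevant compact interval $B'$ is Lipschitz. Since $\beta^\pm(x,e)=\int_0^1\beta(x,e+t(\pm a-e))\,dt$, the function $\gamma$ has a Lipschitz derivative as well. The last factor is therefore $1-s\gamma(e)+O(s^2)$, which proves the expansion. If $\kappa>1$, then $(\log f_0)''\le-2(\kappa-1)/a^2$, so $\log f_0-s\gamma$ is concave for small $s$. \hfill$\Box$

\bigskip
\begin{center}{\Large\bf References}\end{center}

\bib Bakry, D., Gentil, I. and Ledoux, M. (2014). {\it Analysis and Geometry of Markov Diffusion Operators}. Springer, Cham.

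\bib Bobkov, S. G. (1996). Extremal properties of half-spaces for log-concave distributions. {\it Ann. Probab.} {\bf 24}, 35--48.

\bib Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. {\it Ann. Probab.} {\bf 27}, 1903--1921.

\bib Bobkov, S. and Madiman, M. (2011). Concentration of the information in data with log-concave distributions. {\it Ann. Probab.} {\bf 39}, 1528--1543.

\bib Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. {\it Electron. Commun. Probab.} {\bf 17}, no.\ 51.

\bib Box, G. E. P. and Cox, D. R. (1964). An analysis of transformations. {\it J. Roy. Statist. Soc. Ser. B} {\bf 26}, 211--252.

\bib Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\it J. Funct. Anal.} {\bf 22}, 366--389.

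\bib Colling, B. and Van Keilegom, I. (2020). Estimation of a semiparametric transformation model: a novel approach based on least squares minimization. {\it Electron. J. Stat.} {\bf 14}, 769--800.

\bib Huber, P. J. (1964). Robust estimation of a location parameter. {\it Ann. Math. Statist.} {\bf 35}, 73--101.

\bib Kloodt, N. (2020a). Identification in a fully nonparametric transformation model with heteroscedasticity. arXiv:2003.05683.

\bib Kloodt, N. (2020b). Estimation of the transformation function in fully nonparametric transformation models with heteroscedasticity. arXiv:2004.01923.

\bib Linton, O., Sperlich, S. and Van Keilegom, I. (2008). Estimation of a semiparametric transformation model. {\it Ann. Statist.} {\bf 36}, 686--718.

\bib Neumeyer, N., Noh, H. and Van Keilegom, I. (2014). Heteroscedastic semiparametric transformation models: estimation and testing for validity. arXiv:1411.0393.

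\bib Parzen, E. (1979). Nonparametric statistical data modeling. {\it J. Amer. Statist. Assoc.} {\bf 74}, 105--121.

\bib Van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press, Cambridge.

\bib Vasicek, O. (1976). A test for normality based on sample entropy. {\it J. Roy. Statist. Soc. Ser. B} {\bf 38}, 54--59.

\bib Yeo, I.-K. and Johnson, R. A. (2000). A new family of power transformations to improve normality or symmetry. {\it Biometrika} {\bf 87}, 954--959.

\end{document}
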